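# THE BEST ANGULAR BREAKDOWN POINT OF CONVEX CLASSIFIERS OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded losses protect a linear classifier against outliers, but they give up convexity. We determine how much robustness convex optimization can provide when only the number of parameters is limited. We consider deterministic classifiers, viewed as statistical functionals, that solve a sequence of arbitrary convex risk minimization problems with $D$ parameters in total. The data follow a Gaussian single index model in $\mathbb R^p$, with standard normal noise coordinates and an index law in a known compact family. For $D=p^\alpha$ with $2j<\alpha<2j+2$, we prove that the best angular breakdown point converges to a constant $\varepsilon_j$, given by a variational formula. The limit is therefore a step function of $\alpha$ that can jump only at even integers. Each step is approached by a bounded number of hinge loss fits, and the steps increase to the optimum over all classifiers. For two normal classes with small separation, we evaluate every step to first order. For separable Gaussian data, matching the breakdown point of the 0–1 loss requires at least $p^{4-o(1)}$ parameters.

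*Key words and phrases.* Angular breakdown point, classification, convex loss, moment problem, robustness.

## 1. Introduction.

The breakdown point of an estimator is the least contamination that makes it useless [Hampel (1971), Donoho and Huber (1983)]. Zhao, Yu and Liu (2018) observed that a linear classifier fails through its direction. They defined the angular breakdown point as the smallest fraction of outliers that turns the fitted coefficient vector through a right angle. For linear large margin classifiers, they proved that one outlier suffices when the loss is unbounded, whereas global minimizers of bounded losses can resist a positive fraction.

These results leave a conflict between robustness and computation, because a bounded margin loss is not convex. Zhao, Yu and Liu (2018) left open the robustness of the local solutions that algorithms return, and proposed designing losses with a high angular breakdown point by means of convex relaxation. Relaxations of bounded losses have been developed by Yu et al. (2010) and Cepeda, Gómez and Han (2024). Since relaxations may add parameters, the underlying question is quantitative. What is the highest angular breakdown point that convex optimization can reach with $D$ parameters?

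Several limitations of convex methods are known. Long and Servedio (2011) bounded the malicious noise tolerated by convex margin losses. Daniely, Linial and Shalev-Shwartz (2014) obtained lower bounds for kernel and finite dimensional learners that threshold the fitted function, under a worst case distribution. Lower bounds on the dimension of convex surrogates in other settings were given by Ramaswamy and Agarwal (2016), Finocchiaro, Frongillo and Waggoner (2021) and Chornomaz, Moran and Waknine (2024). Diakonikolas, Kane and Stewart (2017) used moment matching in a hidden direction to limit robust algorithms that see averages only up to a tolerance. On the positive side, Diakonikolas, Kane and Stewart (2018) obtained dimension-free guarantees for Gaussian halfspaces in polynomial time. None of these results identifies the best breakdown point for a given number of parameters.

In this paper, we identify its limit for deterministic classifiers in Gaussian single index models, for every size $D=p^\alpha$ with $\alpha>0$ not an even integer. The losses and the parametrization are arbitrary, the programs are solved exactly, and their solutions may be processed in any way. The limit depends only on $\lfloor\alpha/2\rfloor$. For instance, $p^{3.9}$ parameters give no more protection than $p^{2.1}$. The upper bound concerns the asymptotic breakdown point, in which the sample size tends to infinity first. The matching classifiers also have finite sample guarantees, and they use only the unbounded hinge loss.

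Section 2 defines the models and the classifiers. Section 3 states the main theorem, and Section 4 constructs the optimal classifiers. Two standard models are treated in Section 5, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Motivation and definition of convex classifiers.

### 2.1. *Motivation.*

The following informal example suggests why the number of parameters matters.

*Toy example.* Let $YX\sim N(\Delta u,I_p)$, where $u$ is a unit vector and $\Delta$ is small. A method that uses only the mean of $YX$ is defeated by a few outliers placed far along $-u$. These outliers inflate the variance along $u$, so a method that monitors all second moments can notice them. The adversary may respond by moving the upper $\varepsilon$-tail of $Yu^TX$, which lies near $\tau=\sqrt{2\log(1/\varepsilon)}$, to about $-\tau$. The second moment hardly changes, and the mean falls by about $2\varepsilon\tau$. Thus $\varepsilon\approx\Delta/(2\tau)$ hides the signal.

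This attack changes the third moments, so one might expect $p^3$ well chosen parameters to do better. We shall see that they do not.

### 2.2. *Definitions.*

Let $\gamma_p=N(0,I_p)$ and $\gamma=\gamma_1$. Let $\Gamma_p$ be the product of $\gamma_p$ and the uniform law on $\{-1,1\}$. For a unit vector $u$ and a probability density $r$ with respect to $\Gamma_1$, let $P_{r,u}$ be the law of $Z=(X,Y)$ given by
$$dP_{r,u}(x,y)=r(u^Tx,y)\,d\Gamma_p(x,y).$$
We make one assumption.

**(A1)** The density $r$ belongs to a known nonempty compact set $\mathcal R\subset L^2(\Gamma_1)$ of probability densities, which does not depend on $p$.

This covers two normal classes with means $\pm\Delta u$ and identity covariance. It also covers logistic, probit and separable models with a standard normal design. The signal strength and the intercept may be unknown within compact ranges. Put $B=\max_{r\in\mathcal R}\|r\|_2$.

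A classifier is a map $T$ from distributions of $Z$ to $\mathbb R^p$. Replacing a fraction $\varepsilon$ of the data corresponds to a change of at most $\varepsilon$ in the distance $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The next definition is the functional form of Definition 1 of Zhao, Yu and Liu (2018), with $u$ as the true direction.

**DEFINITION 1.** The angular breakdown point of $T$ is
$$\varepsilon(T)=\inf\{\operatorname{TV}(P_{r,u},Q): r\in\mathcal R,\ \|u\|=1,\ T(Q)^Tu\le 0\}.$$

**DEFINITION 2.** A *convex classifier of size $D$* computes, for $s=1,2,\dots$,
$$\theta_s\in\arg\min_{\theta\in\Theta_s}E_Q\,\rho_s(Z,\theta).$$
Here $\Theta_s\subset\mathbb R^{d_s}$ is closed and convex. The loss $\rho_s(z,\theta)$ is convex and continuous in $\theta$, and $\Gamma_p$-integrable in $z$. Each program, and the decision to stop, may depend on the earlier solutions. Ties are broken by a fixed rule that depends only on those solutions and on the set of minimizers. We require $\sum_s d_s\le D$. The output $T(Q)$ is any function of the solutions.

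Let $\mathcal Q$ be the set of laws whose density with respect to $\Gamma_p$ is bounded away from zero and infinity. We require the minimizers to exist for $Q\in\mathcal Q$. For other $Q$, any convention may be used when a program has no solution.

Penalties can be absorbed into $\rho_s$. An average $E_Q\psi(Z)$ is a program of size one, with loss $\theta^2-2\theta\psi(z)$. Hence Definition 2 includes $k$ steps of gradient descent on a nonconvex loss with $d$ parameters and integrable gradients, at size $kd$. It also includes $k$ steps of the linear difference of convex functions algorithm of Wu and Liu (2007), at size $k(p+1)$.

We study
$$\varepsilon^*(D,p)=\sup\{\varepsilon(T):T\text{ is a convex classifier of size }D\}.$$
The supremum over all classifiers is denoted by $\varepsilon^*(\infty,p)$.

## 3. Angular breakdown point for classifiers of a given size.

### 3.1. *The limiting values.*

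Let $\mathcal N_j$ be the set of polynomials of degree at most $2j$ that are nonnegative on $\mathbb R$. For a nonnegative $\phi\in L^1(\gamma)$ and a number $b\ge0$, define
$$\kappa_j(\phi,b)=\sup_{f\in\mathcal N_j}\int\{\phi\,(f\wedge1)-bf\}\,d\gamma,\qquad \kappa_\infty(\phi,b)=\int(\phi-b)_+\,d\gamma. \tag{3.1}$$
The second quantity is the mass that must be removed from $\phi\gamma$ to bring it below $b\gamma$. The first is the part of that mass which a test in $\mathcal N_j$ can certify. Clearly $0\le\kappa_j\le\kappa_{j+1}\le\kappa_\infty$. Each $\kappa_j$ is nonincreasing in $b$, positively homogeneous in $(\phi,b)$, and 1-Lipschitz in $\phi\in L^1(\gamma)$.

Let $m\ge0$, and let $q(w,y)$ be a probability density with respect to $\Gamma_m$. For $v\in\mathbb R^m$ with $\|v\|\le1$, put $h(v)=(1-\|v\|^2)^{1/2}$ and
$$r_{v,w,y}(t)=r(v^Tw+h(v)t,\,y),\qquad \Psi_j(r,v,q)=\int\kappa_j\big(r_{v,w,y},\,q(w,y)\big)\,d\Gamma_m(w,y).$$
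For $j=0,1,\dots,\infty$, define
$$\varepsilon_j=\inf\Big\{\max_i\Psi_j(r_i,v_i,q):\ 0\in\operatorname{conv}\{v_i\}\Big\}. \tag{3.2}$$
The infimum is over all $m$, all $q$, and all finite families with $r_i\in\mathcal R$ and $\|v_i\|\le1$. These constants depend only on $\mathcal R$, and $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_\infty$.

Formula (3.2) combines two attacks. In $m$ coordinates, the adversary makes several models produce exactly the same law $q$. The visible parts $v_i$ of their directions surround the origin, so no answer is correct for all of them. The remaining part of each direction is concealed only from polynomial tests of degree $2j$.

### 3.2. *The main result.*

**THEOREM 1.** *Assume* (A1), *fix an integer $j\ge0$, and let $p\to\infty$ with $D=D_p$.*

(i) *If $D(\log p)^{2j+2}/p^{2j+2}\to0$, then $\limsup\varepsilon^*(D,p)\le\varepsilon_j$.*

(ii) *If $D/p^{2j}\to\infty$, then $\liminf\varepsilon^*(D,p)\ge\varepsilon_j$.*

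*In particular,*
$$\lim_{p\to\infty}\varepsilon^*(p^\alpha,p)=\varepsilon_j\qquad\text{for }2j<\alpha<2j+2.$$

Polynomials play no role in Definition 2, and they emerge in the proof. A convex classifier cannot separate two laws in $\mathcal Q$ that agree on $D$ suitable averages. By duality, only a nonnegative function in the span of these $D$ functions and the constants can prevent such agreement. After averaging over hidden directions, these nonnegative functions behave like a polynomial of degree at most $2j+1$. A nonnegative polynomial has even degree, which explains why odd powers of $p$ bring no gain.

The right angle is not essential. Fix $c\in[0,1)$, replace the failure event in Definition 1 by $T(Q)^Tu\le c\|T(Q)\|$, and replace the constraint in (3.2) by $\operatorname{dist}(0,\operatorname{conv}\{v_i\})\le c$. Then Theorems 1 and 2 hold with the same proofs.

## 4. Optimal classifiers based on the hinge loss.

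Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Gamma_p)$. For a finite dimensional space $V$ of functions of $(x,y)$ and a constant $L>0$, consider
$$\hat g=\arg\min_{g\in V}\Big\{E_Q\big(L-g(Z)\big)_++\tfrac12\|g\|_2^2\Big\}. \tag{4.1}$$
This is a hinge loss with a ridge penalty. It is also a truncated form of least squares density ratio fitting [Kanamori, Hido and Sugiyama (2009)]. We use $\hat g$ to decide which directions remain plausible, in the spirit of minimum distance estimation [Donoho and Liu (1988)].

### 4.1. *A bounded number of fits.*

Fix $j\ge1$, $\delta\in(0,1/2)$, a constant $L$ and an integer $k$ with $k^2<p$. For $s=0,\dots,k$, fix a finite partition $\mathcal C_s$ of $\mathbb R^{sk}\times\{-1,1\}$. Each cell is a product of nondegenerate intervals and one label, and $\mathcal C_s$ refines $\mathcal C_{s-1}$ in the common coordinates. Start with $W_0=\{0\}$.

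1. At stage $s=0,\dots,k$, we have a subspace $W_s\subset\mathbb R^p$ with an orthonormal basis of $sk$ vectors. Let $w$ denote the coordinates of $x$ in this basis. Let $V_s$ consist of the functions that are polynomials in $x$ of degree at most $2j$ on each set $\{(w,y)\in C\}$, $C\in\mathcal C_s$. Compute $\hat g_s$ from (4.1) with $V=V_s$.

2. If $s<k$, form the matrix $\int\nabla\hat g_s\nabla\hat g_s^T\,d\Gamma_p$, with the gradient taken in $W_s^\perp$. Append its top $k$ eigenvectors to the basis to obtain $W_{s+1}$.

3. After the last stage, choose $s\ge1$ minimizing $\|\hat g_s-\hat g_{s-1}\|_2$. Let $\bar q(w,y)$ be the $\Gamma_p$-average of $\hat g_s$ over the cell of $(w,y)$. Put $q=(1-\delta)\bar q+c_0$, where the constant $c_0$ makes the integral equal to one. Lemma 4 below shows that $\bar q\ge0$ and $c_0\ge\delta$.

4. Output the point of least norm in the convex hull of
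$$K=\Big\{v\in W_s:\|v\|\le1,\ \min_{r\in\mathcal R}\Psi_j(r,v,q)\le\varepsilon_j-\delta\Big\}.$$
Output zero if $K$ is empty.

The gradient matrix in Step 2 was used by Diakonikolas et al. (2021) for agnostic learning. Growing a subspace through conditional moments is an idea of Diakonikolas et al. (2025). Here the decrease of the objective (4.1) controls the number of stages, under arbitrary contamination of both $X$ and $Y$.

**THEOREM 2.** *Assume* (A1), *and fix $j\ge1$ and $\delta\in(0,1/2)$. The constants $L$, $k$ and the partitions can be chosen independently of $p$ so that, for $p>k^2$, this classifier has size $O(p^{2j})$ and*
$$\varepsilon(T)\ge\varepsilon_j-7\delta .$$
*Suppose also that $n/p^{2j}\to\infty$, and draw $n$ independent observations from $P_{r,u}$. With probability tending to one, $T(Q)^Tu>0$ for every empirical law $Q$ obtained by replacing at most $(\varepsilon_j-8\delta)n$ of them.*

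### 4.2. *A single fit.*

If a higher degree is allowed, one program comes arbitrarily close to the best possible classifier. Let $V^J$ consist of the functions that are polynomials in $x$ of degree at most $2J$ for each label.

**THEOREM 3.** *Assume* (A1). *For every $\delta>0$, there are $J$ and $L$, independent of $p$, and a function $T$ of the solution of* (4.1) *with $V=V^J$, such that $\varepsilon(T)\ge\varepsilon_\infty-\delta$. Moreover,*
$$\lim_{j\to\infty}\varepsilon_j=\varepsilon_\infty=\lim_{p\to\infty}\varepsilon^*(\infty,p).$$

Theorem 3 of Zhao, Yu and Liu (2018) shows that an unbounded loss with a polynomial kernel breaks down under a number of outliers that does not grow with $n$. Their result concerns the fitted function itself. Our theorem shows that a direction suitably extracted from a polynomial hinge loss fit can be nearly optimally robust.

## 5. Examples.

**EXAMPLE 1** (Two normal classes). Let the classes be equally likely, with $X\mid Y\sim N(Y\Delta u,I_p)$. Then $\mathcal R$ consists of the single density $r(t,y)=\exp(\Delta yt-\Delta^2/2)$. Define
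$$c_j=\max\{f'(0):f\in\mathcal N_j,\ f\le1\text{ on }[-1,1]\}.$$

**THEOREM 4.** *In Example 1, for each fixed $j\ge1$,*
$$\varepsilon_j=(c_j+o(1))\frac{\Delta}{\sqrt{2\log(1/\Delta)}}\qquad\text{as }\Delta\to0 .$$
*Here $c_1=1/2$ and $j-\pi/4<c_j\le j-1/2$.*

The constants $c_j$ increase strictly. Hence any prescribed finite number of the possible jumps in Theorem 1 do occur when $\Delta$ is small enough. The case $j=1$ shows that the attack in the toy example is optimal to first order. The logarithmic factor is the one that appears in the statistical query bounds of Diakonikolas, Kane and Stewart (2017).

For comparison, let $\Phi$ be the standard normal distribution function. The rule $\operatorname{sign}(\beta^Tx)$ has error $1-\Phi(\Delta)$ at $\beta=u$, and error at least $1/2$ when $\beta^Tu\le0$. Thus minimizers of the 0–1 loss over unit vectors resist all contamination below $\{\Phi(\Delta)-1/2\}/2$, which is of order $\Delta$. No fixed polynomial size comes within a constant factor of this value for all $\Delta$.

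**EXAMPLE 2** (Separable classes). Let $X\sim N(0,I_p)$ and $Y=\operatorname{sign}(u^TX)$, so that $r(t,y)=2\cdot\mathbf 1\{yt>0\}$.

**PROPOSITION 1.** *In Example 2, $\varepsilon_1<0.24$. In contrast, if $\operatorname{TV}(P_{r,u},Q)<1/4$, every unit vector $\beta$ minimizing the 0–1 risk under $Q$ satisfies $\beta^Tu>0$.*

By Theorem 1, a convex classifier of size $o(p^4/\log^4p)$ therefore falls short of the 0–1 loss. This bears on the question about computed solutions. Deterministic gradient descent or difference of convex iterations, on any loss with $O(p)$ parameters covered by Definition 2, cannot reach the breakdown point $1/4$ in $o(p^3/\log^4p)$ steps.

## 6. Discussion.

In Gaussian single index models, convexity itself costs no robustness in the limit, but a limit on the number of parameters does. Formula (3.2) gives this cost exactly, and no choice of loss improves on the hinge loss construction.

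The upper bound concerns functionals. Under a maximal coupling, a large sample from $P_{r,u}$ becomes a sample from the law $Q$ in the proof after replacing a fraction close to $\operatorname{TV}(P_{r,u},Q)$. Every consistent estimate of $T(Q)$ then converges to a vector at which breakdown occurs. We claim no upper bound at a fixed sample size, where exact averages can encode the whole data set. Randomized methods are covered only when the contamination may depend on the random seed.

The constants in Section 4 are large, and the classifiers are not offered as practical algorithms. Size does not count the work of extracting the direction, although in Theorem 2 the final step takes place in a dimension independent of $p$. We have no closed form for (3.2) at a fixed signal strength. The transition windows near $D=p^{2j}$, unknown covariance, and the best value for a single program of a given size remain open.

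## APPENDIX: PROOFS

### A.1. Three lemmas for the upper bound.

The first lemma adapts the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021).

**LEMMA 1.** *Let $T$ be a convex classifier of size $D$, and let $P_0\in\mathcal Q$. There is a $\Gamma_p$-integrable function $\psi$ with at most $D$ components such that $E_{P_0}\psi=0$, and $T(Q)=T(P_0)$ for every $Q\in\mathcal Q$ with $E_Q\psi=0$.*

PROOF. Consider one program $(\Theta,\rho)$ solved when $T$ is run at $P_0$, and let $\theta_0$ be its solution. We work in the affine hull of $\Theta$ and set $\rho=+\infty$ outside $\Theta$.

We use the following interchange theorem [Shapiro, Dentcheva and Ruszczyński (2009), Chapter 7]. Suppose that the expectation of a random lower semicontinuous convex function is proper, and that its domain has nonempty interior. Then its subdifferential at a point of the domain is the set of expectations of integrable subgradient selections, plus the normal cone of the domain.

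Apply this to the subgradient zero at $\theta_0$, and absorb the normal vector into the selection. We obtain an integrable $\psi$ with $E_{P_0}\psi=0$ such that, almost everywhere,
$$R(z,\theta):=\rho(z,\theta)-\rho(z,\theta_0)-\psi(z)^T(\theta-\theta_0)\ge0\qquad(\theta\in\Theta).$$
If $Q\in\mathcal Q$ and $E_Q\psi=0$, then $E_Q\rho(Z,\theta)-E_Q\rho(Z,\theta_0)=E_QR(Z,\theta)$. The set of minimizers is therefore $\{\theta:R(\cdot,\theta)=0\ \ \Gamma_p\text{-a.e.}\}$, the same as under $P_0$.

Now concatenate the functions $\psi$ from all stages. By induction on the stages, the runs at $Q$ and $P_0$ coincide. □

**LEMMA 2.** *Let $P\ll\Gamma_p$ and $P_0\in\mathcal Q$, and let $\psi$ be integrable with $E_{P_0}\psi=0$. There is a linear combination $f$ of $1$ and the components of $\psi$ such that $f\ge0$ almost everywhere and*
$$\inf\{\operatorname{TV}(P,Q):Q\in\mathcal Q,\ E_Q\psi=0\}\le E_P(f\wedge1)-E_{P_0}f .$$

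PROOF. We may assume that the components of $\psi$ are linearly independent in $L^1(\Gamma_p)$. The function
$$G(t)=\inf\{\operatorname{TV}(P,Q):Q\in\mathcal Q,\ E_Q\psi=t\}$$
is convex and nonnegative. The map $\chi\mapsto E_{P_0}(\chi\psi)$, on bounded $\chi$ with $E_{P_0}\chi=0$, is onto, because no nontrivial combination of the components is constant. Since $(1+\chi)P_0\in\mathcal Q$ for small $\chi$, the function $G$ is finite near zero.

Let $\lambda$ be a subgradient of $G$ at zero, and put $g=-\lambda^T\psi$. Then
$$G(0)\le\operatorname{TV}(P,Q)+E_Qg\qquad(Q\in\mathcal Q).$$
By mixing with $P_0$, this extends to every $Q$ with bounded density. In particular, $\operatorname{ess\,inf}g\ge-1$. Put $f=g-\operatorname{ess\,inf}g$, so that $g=f-E_{P_0}f$.

Let $A=\{f\le1,\ dP/d\Gamma_p\le N\}$, and take
$$Q=P|_A+P(A^c)\,\Gamma_p(\,\cdot\mid f<1/N).$$
Then $\operatorname{TV}(P,Q)+E_Qf\le P(A^c)+E_P(f\mathbf 1_A)+1/N$. The right side tends to $E_P(f\wedge1)$ as $N\to\infty$. □

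The next lemma reduces arbitrary test functions to polynomials.

**LEMMA 3.** *Fix $j\ge0$, $b>0$ and a nonnegative $\phi\in L^1(\gamma)$. For each $d$, let $\Xi_d$ contain at least half of the cube $\{\pm d^{-1/2}\}^d$. Let $f_\xi$, $\xi\in\Xi_d$, be nonnegative functions in a subspace of $L^1(\gamma_d)$ of dimension at most $D$, where $D(\log d)^{2j+2}=o(d^{2j+2})$. Then*
$$\limsup_{d\to\infty}\ \operatorname*{ave}_{\xi\in\Xi_d}\int\{\phi(\xi^Tx)(f_\xi\wedge1)-bf_\xi\}\,d\gamma_d\le\kappa_j(\phi,b). \tag{A.1}$$

PROOF. *Step 1: truncation.* Put $M=b^{-1}\int\phi\,d\gamma$. We may assume $M>0$ and $D\ge1$. If $\int f_\xi\,d\gamma_d>M$, the corresponding integral in (A.1) is negative, and we replace $f_\xi$ by zero.

By Auerbach's lemma, the subspace has a basis $(a_i)$ of unit vectors in $L^1$ such that each coefficient of any $f$ is at most $\|f\|_1$ in absolute value. Hence $f_\xi\le M\sum_i|a_i|$. The set $A=\{\sum_i|a_i|\le dD\}$ has $\gamma_d(A^c)\le1/d$. Replacing $f_\xi$ by $f_\xi\mathbf 1_A$ does not increase the dimension. It lowers each integral in (A.1) by at most
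$$\inf_N\Big\{N/d+\int(\phi-N)_+\,d\gamma\Big\}=o(1).$$
We may therefore assume that $0\le f_\xi\le MdD$ and $\int f_\xi\,d\gamma_d\le M$.

*Step 2: high Hermite coefficients vanish.* Define a positive measure $\mu_d$ on $\mathbb R$, of mass at most $M$, by
$$\int\chi\,d\mu_d=\operatorname*{ave}_{\xi\in\Xi_d}\int\chi(\xi^Tx)f_\xi(x)\,d\gamma_d(x).$$
Let $H_l$ be the orthonormal Hermite polynomials. Identify the $l$th Gaussian chaos isometrically with the symmetric $l$-tensors, so that $H_l(\xi^Tx)$ corresponds to $\xi^{\otimes l}$. Let $f_\xi^{(l)}$ be the component of $f_\xi$ in this chaos.

Hypercontractivity states that $\|g\|_s\le(s-1)^{l/2}\|g\|_2$ on this chaos for $s\ge2$ [Janson (1997), Chapter 5]. Taking $s=2+\log(dD)$ and using duality, we get
$$\|f_\xi^{(l)}\|_2\le s^{l/2}\|f_\xi\|_{s/(s-1)}\le s^{l/2}M(dD)^{1/s}=O\big((\log d)^{l/2}\big).$$

The tensors $f_\xi^{(l)}$ span a space of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it. Write $\xi^{\otimes l}=\xi'+\xi''$, where $\xi'$ retains the entries with distinct indices. Then $\|\xi''\|^2\le\binom l2/d$.

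Distinct multilinear monomials are orthogonal on the cube. Thus, for every symmetric tensor $S$ of unit norm, the average of $\langle S,\xi'\rangle^2$ over the whole cube is at most $l!/d^l$. Summing over an orthonormal basis of the range of $\Pi$ gives $\operatorname{ave}_{\Xi_d}\|\Pi\xi'\|^2\le2\,l!\,D/d^l$. Consequently, for each fixed $l\ge2j+2$,
$$\Big|\int H_l\,d\mu_d\Big|=\Big|\operatorname*{ave}_{\xi\in\Xi_d}\langle f_\xi^{(l)},\Pi\xi^{\otimes l}\rangle\Big|=O\Big((\log d)^{l/2}\big\{(D/d^l)^{1/2}+d^{-1/2}\big\}\Big)\to0. \tag{A.2}$$

*Step 3: the limit is a polynomial.* For even $l$, we have $t^l\le C_l\{H_l(t)+C_l\}$ for some constant $C_l$. By (A.2), every moment of $\mu_d$ is therefore bounded. Pass to a subsequence that attains the limit superior in (A.1), and along which $\mu_d$ converges to a measure $\mu$, weakly and in all moments.

Put $f=\sum_{l\le2j+1}(\int H_l\,d\mu)H_l$. By (A.2), $\mu$ and the signed measure $f\gamma$ have the same moments. Summing the even moments shows that $\int\cosh(st)\,d\mu(t)<\infty$ for all $s$. Both measures thus have entire Fourier transforms with the same Taylor series, and $\mu=f\gamma$. It follows that $f\ge0$. Its degree cannot then be $2j+1$, so $f\in\mathcal N_j$.

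*Step 4: passage to the limit.* For bounded continuous $\chi\ge0$ and any number $z\ge0$, we have $\phi\,(z\wedge1)\le\chi z+(\phi-\chi)_+$. The left side of (A.1) is therefore at most
$$\int\{\chi f+(\phi-\chi)_+-bf\}\,d\gamma .$$
Choose $\chi$ vanishing outside the open set $\{f<1\}$ and tending to $\phi\mathbf 1\{f<1\}$ in $L^1(\gamma)$. The bound tends to $\int\{\phi(f\wedge1)-bf\}\,d\gamma\le\kappa_j(\phi,b)$. □

### A.2. Proof of Theorem 1.

Part (ii) is trivial for $j=0$. For $j\ge1$ it follows from Theorem 2, whose proof is independent of this section. We prove (i).

Fix $\delta\in(0,1)$, and choose $m$, $q$ and $(r_i,v_i)$ in (3.2) with $\max_i\Psi_j(r_i,v_i,q)\le\varepsilon_j+\delta$. Replace $q$ by $(1-\delta)(q\wedge N)+c_0$, where $c_0\ge\delta$ restores total mass one. By the properties listed after (3.1), this increases $\Psi_j(r_i,v_i,q)$ by at most $\delta+\int(r_i-N)_+\,d\Gamma_1$. We may thus assume that $q$ is bounded away from zero and infinity, and that the maximum is at most $\varepsilon_j+3\delta$.

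Write $x=(w,x')\in\mathbb R^m\times\mathbb R^d$ with $d=p-m$, and let $dP_0=q(w,y)\,d\Gamma_p$. For each $p$, let $T_p$ be a convex classifier of size $D$, and write $T_p(P_0)=(\beta_1,\beta_2)$ accordingly.

Since $0\in\operatorname{conv}\{v_i\}$, some $i$ has $\beta_1^Tv_i\le0$. By splitting into finitely many subsequences, we may assume that this pair $(r,v)=(r_i,v_i)$ does not depend on $p$. The set
$$\Xi_d=\{\xi\in\{\pm d^{-1/2}\}^d:\beta_2^T\xi\le0\}$$
contains at least half of the cube. Each unit vector $u_\xi=(v,h(v)\xi)$ with $\xi\in\Xi_d$ satisfies $T_p(P_0)^Tu_\xi\le0$.

Lemmas 1 and 2 give nonnegative functions $f_\xi$, all in one space of dimension at most $D+1$, such that
$$\varepsilon(T_p)\le E_{P_{r,u_\xi}}(f_\xi\wedge1)-E_{P_0}f_\xi .$$
Averaging over $\xi$ and applying Fubini's theorem gives $\varepsilon(T_p)\le\int I_p\,d\Gamma_m$, where
$$I_p(w,y)=\operatorname*{ave}_{\xi\in\Xi_d}\int\big\{r_{v,w,y}(\xi^Tx')\,(f_\xi\wedge1)-q(w,y)f_\xi\big\}\,d\gamma_d(x').$$
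For almost every $(w,y)$, Lemma 3 applies to the sections $f_\xi(w,\cdot,y)$. It gives $\limsup I_p(w,y)\le\kappa_j(r_{v,w,y},q(w,y))$. Also, $I_p(w,y)\le\int r_{v,w,y}\,d\gamma$, which is integrable and does not depend on $p$. By Fatou's lemma,
$$\limsup\varepsilon(T_p)\le\Psi_j(r,v,q)\le\varepsilon_j+3\delta .$$
Since $T_p$ and $\delta$ were arbitrary, (i) follows. □

### A.3. Proof of Theorem 2.

The spaces $V_s$ and $V^J$ contain the constants, and $\|\cdot\|_2$ is a norm on each of them. For every $Q$, the objective in (4.1) is lower semicontinuous and strongly convex, and it equals $L$ at zero. Thus $\hat g$ exists and is unique without any moment condition on $Q$. For a class of sets $\mathcal A$, write $\|P-Q\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-Q(A)|$.

**LEMMA 4.** *We have $\|\hat g\|_2^2\le2L$ and $\langle\hat g,1\rangle\le1$. For every nonnegative $F\in V$, we have $\langle\hat g,F\rangle\ge0$. If $\mathcal A$ contains all the sets $\{F>t,\ \hat g<L\}$, then every $P=P_{r,u}$ satisfies*
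$$E_P(F\wedge1)\le\langle\hat g,F\rangle+\|P-Q\|_{\mathcal A}+B\sqrt{2/L}. \tag{A.3}$$

PROOF. Comparing $\hat g$ with zero gives the first claim. Comparing it with $\hat g-t$ and letting $t\downarrow0$ gives the second. Comparison with $\hat g+tF$ gives
$$E_Q\min\{F,(L-\hat g)_+/t\}\le\langle\hat g,F\rangle+t\|F\|_2^2/2 .$$
By monotone convergence, $0\le E_Q(F\mathbf 1\{\hat g<L\})\le\langle\hat g,F\rangle$.

Next, $P(\hat g\ge L)\le E_P|\hat g|/L\le B\sqrt{2/L}$. Finally, integration over level sets shows that the expectations of $(F\wedge1)\mathbf 1\{\hat g<L\}$ under $P$ and $Q$ differ by at most $\|P-Q\|_{\mathcal A}$. These three bounds give (A.3). □

*Choice of constants.* By equivalence of norms, there is a constant $A_j$ such that $\|f\|_{L^2(\gamma)}\le A_j\int f\,d\gamma$ for $f\in\mathcal N_j$. Choose $L$, and then $k$, so that
$$B\sqrt{2/L}\le\delta,\qquad \eta:=\sqrt{4jL/k}+\sqrt{2L/k}\le\frac{\delta^2}{A_jB}.$$
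For each $m=sk$, the functions $(w,t,y)\mapsto r_{v,w,y}(t)$, with $r\in\mathcal R$ and $\|v\|\le1$, form a compact subset of $L^1(\Gamma_{m+1})$, because they depend continuously on $(r,v)$. Averaging over ever finer and wider grids converges to the identity uniformly on compact subsets of $L^1$. We can therefore choose the partitions successively so that averaging $(w,y)$ over the cells of $\mathcal C_s$ changes each of these functions by at most $\delta$ in $L^1$.

None of these choices depends on $p$. The size is $\sum_s|\mathcal C_s|\binom{p+2j}{2j}=O(p^{2j})$.

Let $\mathcal A$ consist of the Boolean combinations of at most $N$ sets $\{g>0\}$ with $g\in V^j$. For a suitable $N$ independent of $p$, it contains all sets needed in Lemma 4, at every stage and for every $Q$. We shall prove that
$$\|P_{r,u}-Q\|_{\mathcal A}\le\varepsilon_j-7\delta\quad\Longrightarrow\quad T(Q)^Tu>0. \tag{A.4}$$

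*The selected fit varies little in any direction outside $W_s$.* The spaces $V_s$ are nested. By strong convexity, the minimum in (4.1) falls by at least $\|\hat g_s-\hat g_{s-1}\|_2^2/2$ at stage $s$. All these minima lie in $[0,L]$. The stage selected in Step 3 therefore has $\|\hat g_s-\hat g_{s-1}\|_2^2\le2L/k$.

When the label and the coordinates in $W_{s-1}$ are fixed, $\hat g_{s-1}$ is a polynomial of degree at most $2j$. Its Hermite expansion shows that its gradient matrix has trace at most $2j\|\hat g_{s-1}\|_2^2\le4jL$. Hence $\|\partial_\xi\hat g_{s-1}\|_2^2\le4jL/k$ for every unit vector $\xi\perp W_s$.

Let $E_\xi$ denote Gaussian averaging over the coordinate $\xi^Tx$. The Gaussian Poincaré inequality $\|g-E_\xi g\|_2\le\|\partial_\xi g\|_2$, applied to $\hat g_{s-1}$, now gives
$$\|\hat g_s-E_\xi\hat g_s\|_2\le\eta\qquad(\xi\perp W_s,\ \|\xi\|=1). \tag{A.5}$$

*The true direction is plausible.* Put $P=P_{r,u}$, and write $u=v+h(v)\xi$ with $v\in W_s$ and a unit vector $\xi\perp W_s$. For a cell $C\in\mathcal C_s$, let $\pi_C$ be its $\Gamma_{sk}$-probability and $q_C\ge\delta$ the value of $q$ on it. Let $\phi_C$ be the average of $r_{v,w,y}$ over $(w,y)\in C$. The choice of the partition gives
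$$\Psi_j(r,v,q)\le\delta+\sum_C\pi_C\,\kappa_j(\phi_C,q_C). \tag{A.6}$$

In the supremum defining $\kappa_j(\phi_C,q_C)$, it suffices to consider $f_C\in\mathcal N_j$ with $q_C\int f_C\,d\gamma\le\int\phi_C\,d\gamma$, since every other choice gives a negative value. For any such choices, put
$$F=\sum_C\mathbf 1_C(w,y)\,f_C(\xi^Tx)\in V_s .$$
Then $F\ge0$ and $\langle q,F\rangle\le1$. By Jensen's inequality,
$$\|F\|_2^2\le\frac{A_j^2}{\delta^2}\sum_C\pi_C\Big(\int\phi_C\,d\gamma\Big)^2\le\frac{A_j^2B^2}{\delta^2}.$$
Since $E_\xi F$ is constant on cells, $\langle E_\xi\hat g_s,F\rangle=\langle\bar q,F\rangle$. Using (A.5) and $\bar q\le q/(1-\delta)$, we obtain
$$\langle\hat g_s,F\rangle\le\langle\bar q,F\rangle+\delta\le\langle q,F\rangle+3\delta .$$
The choice of the partition and (A.3) therefore give
$$\sum_C\pi_C\int\{\phi_C(f_C\wedge1)-q_Cf_C\}\,d\gamma\le\delta+E_P(F\wedge1)-\langle q,F\rangle\le\|P-Q\|_{\mathcal A}+5\delta .$$
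Taking suprema and using (A.6) yields $\Psi_j(r,v,q)\le\|P-Q\|_{\mathcal A}+6\delta$. Under the hypothesis of (A.4), this shows that $v\in K$.

*Conclusion.* The set $K$ is compact, because $\Psi_j$ is continuous in $(r,v)$. By (3.2), its convex hull does not contain zero. The point $\hat v$ of least norm in the hull thus satisfies
$$\hat v^Tu=\hat v^Tv\ge\|\hat v\|^2>0 .$$
This proves (A.4), and hence the first assertion.

The class $\mathcal A$ has Vapnik–Chervonenkis dimension $O(p^{2j})$, since it is built from a bounded number of positivity sets in a vector space of that dimension. The empirical law $P_n$ therefore satisfies $E\|P_n-P\|_{\mathcal A}=O((p^{2j}/n)^{1/2})$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. Replacing a fraction $\varepsilon$ of the sample adds at most $\varepsilon$ to this distance. The second assertion now follows from (A.4). □

### A.4. Proof of Theorem 3.

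We may assume $\delta<\varepsilon_\infty$ in the first assertion, since it is otherwise trivial. Choose $L$ with $B\sqrt{2/L}\le\delta/2$.

The distance $\operatorname{TV}(P_{r,u},P_{r,u'})$ depends only on $r$ and $\|u-u'\|$. It tends to zero with $\|u-u'\|$, uniformly over $\mathcal R$. Choose $k\ge2$ so that it is at most $\delta/4$ whenever $\|u-u'\|\le2k^{-1/2}$.

Let $\hat g$ solve (4.1) with $V=V^J$. Let $K$ be the compact set of unit vectors $u$ for which some $r\in\mathcal R$ satisfies
$$E_{P_{r,u}}(F\wedge1)-\langle\hat g,F\rangle\le\varepsilon_\infty-\delta/2\quad\text{for all nonnegative }F\in V^J. \tag{A.7}$$
Output the point of least norm in $\operatorname{conv}K$, or zero if $K$ is empty. By Lemma 4, $u\in K$ whenever $\operatorname{TV}(P_{r,u},Q)\le\varepsilon_\infty-\delta$. It suffices to show that, for some $J$, we have $0\notin\operatorname{conv}K$ for all $p$ and $Q$.

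Suppose that this fails for every $J$. Then $K$ carries a probability measure with mean zero. The average of $k$ independent draws from it has expected squared norm $1/k$. Hence there are $u_1,\dots,u_k\in K$ whose average $\bar u$ satisfies $\|\bar u\|\le k^{-1/2}$. Let $r_1,\dots,r_k$ be their densities in (A.7).

Identify the span of the $u_i$ with $\mathbb R^m$, where $m\le k$. Let $q_J$ be the conditional expectation of $\hat g$, under $\Gamma_p$, given these $m$ coordinates and the label. Then $\|q_J\|_2^2\le2L$. Along a subsequence, $m$ is constant, the $u_i$ and $r_i$ converge, and $q_J$ converges weakly in $L^2(\Gamma_m)$ to some $q$. We keep the same notation for the limits of the $u_i$ and $r_i$.

By Lemma 4 and (A.7), $\langle q,1\rangle\le1$, and every polynomial $g(w,y)$ satisfies
$$\langle q,g^2\rangle\ge0,\qquad E_{P_{r_i,u_i}}(g^2\wedge1)-\langle q,g^2\rangle\le\varepsilon_\infty-\delta/2 .$$
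Polynomials are dense in $L^4(\Gamma_m)$, so these inequalities also hold when $g$ is an indicator. Thus $q\ge0$. After adding a nonnegative constant to make $q$ a probability density, we have $\operatorname{TV}(P_{r_i,u_i},q\Gamma_m)\le\varepsilon_\infty-\delta/2$.

The unit vectors $v_i=(u_i-\bar u)/\|u_i-\bar u\|$ contain zero in their convex hull, and $\|v_i-u_i\|\le2k^{-1/2}$. Therefore
$$\Psi_\infty(r_i,v_i,q)=\operatorname{TV}(P_{r_i,v_i},q\Gamma_m)\le\varepsilon_\infty-\delta/4 .$$
This contradicts (3.2) and proves the first assertion.

The classifier has size $O(p^{2J})$, so Theorem 1(i) gives $\varepsilon_J\ge\varepsilon_\infty-\delta$. Hence $\varepsilon_j\to\varepsilon_\infty$. The first assertion also gives $\varepsilon^*(\infty,p)\ge\varepsilon_\infty$.

Conversely, take any family admissible in (3.2) and any $p>m$. The unit vectors $(v_i,\pm h(v_i),0,\dots,0)$ contain zero in their convex hull. The corresponding models are at total variation distance $\Psi_\infty(r_i,v_i,q)$ from $q\Gamma_p$. At the law $q\Gamma_p$, every classifier breaks down for one of these vectors. Hence $\limsup\varepsilon^*(\infty,p)\le\varepsilon_\infty$. □

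### A.5. Proof of Theorem 4.

Let $G\sim N(0,1)$. For small $s>0$, put $\tau=\sqrt{2\log(1/s)}$ and
$$k_j(s)=\sup_{f\in\mathcal N_j}\big\{E[f(G+s)\wedge1]-Ef(G)\big\}.$$
We first show that
$$k_j(s)=(c_j+o(1))\,s/\tau. \tag{A.8}$$
It suffices to consider $f$ for which the expression in braces is nonnegative. Then $Ef(G)\le1$, so the coefficients of $f$ are bounded. For polynomials with bounded coefficients, the expression equals
$$sEf'(G)+O(s^2)-E\{f(G+s)-1\}_+ . \tag{A.9}$$

For the lower bound, let $f_*$ attain $c_j$, fix $\eta\in(0,1)$, and take $f(t)=f_*(t/\{(1+\eta)\tau\})$. The Gaussian tail bound makes the last term of (A.9) $O(s^{1+\eta})$. The first term is $(c_j+o(1))s/\{(1+\eta)\tau\}$. Now let $\eta\downarrow0$.

For the upper bound, take $f_s$ with a nonnegative value within $s^2$ of the supremum. By (A.9), $E\{f_s(G+s)-1\}_+=O(s)$. On $|t|\le(1-\eta)\tau$, the density of $G+s$ is at least a constant times $s^{(1-\eta)^2}$. Hence $g_s(t)=f_s(\tau t)$ satisfies
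$$\int_{|t|\le1-\eta}(g_s-1)_+\,dt\to0\qquad\text{for every }\eta\in(0,1).$$
The nonnegative polynomials $g_s$ therefore have bounded coefficients. Each of their limit points belongs to $\mathcal N_j$ and is at most one on $[-1,1]$. Thus $\tau Ef_s'(G)=Eg_s'(G/\tau)\le c_j+o(1)$, which proves (A.8).

Taking $m=0$ and $q=1$ in (3.2) gives $\varepsilon_j\le k_j(\Delta)$. Conversely, consider any admissible family with $\max_i\Psi_j(r,v_i,q)\le2k_j(\Delta)$. Some index $i$ has $v_1^Tv_i\le0$, and then $\|v_1\|\le\|v_1-v_i\|$.

The quantity $\Psi_0(r,v,q)$ is the total variation distance from $q\Gamma_m$ to the law with equally likely labels and $w\mid y\sim N(y\Delta v,I_m)$. Since $\Psi_0\le\Psi_j$, the triangle inequality gives
$$2\Phi(\Delta\|v_1-v_i\|/2)-1\le4k_j(\Delta)=o(\Delta).$$
Hence $h(v_1)\to1$, uniformly over these families. Using the test $t\mapsto f(yt)$ at every $(w,y)$ gives $\Psi_j(r,v_1,q)\ge k_j(\Delta h(v_1))$. Together with (A.8), this proves the asymptotic formula.

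It remains to bound $c_j$. For admissible $f$, the odd part of $2f-1$ has degree at most $2j-1$ and absolute value at most one on $[-1,1]$. Bernstein's inequality bounds its derivative at zero by $2j-1$, so $c_j\le j-1/2$. The polynomial $(1+t)^2/4$ gives $c_1=1/2$.

Finally, the Chebyshev polynomial $\mathsf T_{2j}$ is at least $-1$ on $\mathbb R$ and vanishes at $z=\sin\{\pi/(4j)\}$, where $|\mathsf T_{2j}'(z)|\ge2j$. Both polynomials $\{1+\mathsf T_{2j}(z\pm(1-z)t)\}/2$ are admissible. One of them has derivative at least $j(1-z)>j-\pi/4$ at zero. □

### A.6. Proof of Proposition 1.

Taking $m=0$ and $q=1$ gives $\varepsilon_1\le\kappa_1(2\cdot\mathbf 1_{(0,\infty)},1)$. Put $a=1.18$, and let $\varphi$ be the standard normal density. To four decimals, the moments of orders $0$, $1$ and $2$ of the signed measure $\gamma-2\gamma|_{[0,a]}$ are
$$m_0=2\{1-\Phi(a)\}=0.2380,\quad m_1=-2\{\varphi(0)-\varphi(a)\}=-0.4002,\quad m_2=m_0+2a\varphi(a)=0.7073 .$$
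Since $m_0m_2>0.168>0.161>m_1^2$, this measure gives a nonnegative integral to every square of an affine function, and hence to every $f\in\mathcal N_1$. Therefore
$$2\int_0^\infty(f\wedge1)\,d\gamma\le m_0+2\int_0^af\,d\gamma\le m_0+\int f\,d\gamma ,$$
and $\varepsilon_1\le m_0<0.24$.

Under $P_{r,u}$, the 0–1 risk is zero at $u$ and at least $1/2$ at every unit vector $\beta$ with $\beta^Tu\le0$. A change of less than $1/4$ in total variation preserves this strict ordering. □
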